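# Anomalous cumulants and a critical window in spectral linear statistics of Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum $A=N^{-1}\sum_i|x_i|^m$ over the rescaled eigenvalues of the Gaussian $\beta$-ensemble, for fixed $\beta>0$ and $0<m<2$, and ask whether its large-deviation rate function determines its cumulants as $N\to\infty$. We prove that it gives the $q$-th cumulant correctly when $q(1-m)<2$. At $q(1-m)=2$ the eigenvalues nearest to zero add a term of the same order. For $q(1-m)>2$ they dominate, and the cumulant scales as $N^{-q(1+m)}$ instead of $N^{2-2q}$. The amplitude of this term is nonzero except, possibly, at finitely many $m$ for each $\beta$ and $q$. For $0<m<1$ the amplitudes are generated by an entire function, built from the $\mathrm{Sine}_\beta$ process, which describes the window $A-\bar A\sim N^{m-1}$ around the ground state. In this window we find the distribution of $A$ with its pre-exponential factor, and we show that conditioning on $A$ deforms the local statistics at the origin into a family of mutually singular point processes. For $\beta=2$ the entire function is an explicit Fredholm determinant, and the rate function predicts the wrong sign of the skewness exactly when $m\le1/3$.

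## I. Introduction and formalism

Linear statistics of the eigenvalues of large random matrices are usually described on two levels. Their typical fluctuations are Gaussian [1], and their large deviations are found by the Coulomb gas method. The two levels are commonly joined by expanding the rate function around its minimum and reading off the cumulants [2]. For analytic test functions the $1/N$ expansion justifies this step [3]. Le Doussal and Schehr [4] applied it to $|x|^m$, $m>1$, in trapped Riesz gases, including the log-gas, and pointed out that it rests on an unproved exchange of limits.

Valov, Meerson and Sasorov [5] studied the large deviations of $\sum_i|x_i|^m$ in the Gaussian ensembles. They found that, for $0<m\le1$, the optimal spectrum splits at the ground state, which is the very point about which one expands. In this work we ask two questions suggested by their finding. Does the rate function still determine the cumulants? And how large must a deviation be before the eigenvalues near zero feel the incipient gap?

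We fix $\beta>0$ and $0<m<2$, and use the normalization of Ref. [5]:

$$P(\mathbf x)\propto\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^Ne^{-\beta Nx_i^2/2},\qquad A=\frac1N\sum_{i=1}^N|x_i|^m .\tag{1}$$

The limiting density is $\rho_W(x)=\pi^{-1}\sqrt{2-x^2}$. We write $\varrho=\rho_W(0)=\sqrt2/\pi$, $\vartheta=\pi m/2$ and $\beta_*=1-\beta/2$. The cumulants $\kappa_q$ of $A$ are generated by

$$\mathcal Z_N(\Lambda)=\big\langle e^{\beta N^2\Lambda A}\big\rangle,\qquad \partial_\Lambda^q\ln\mathcal Z_N(0)=(\beta N^2)^q\kappa_q .\tag{2}$$

The single-interval solution of Ref. [5] involves the constants

$$a=\frac{2^{1+m/2}\,\Gamma(\frac{m+1}2)}{\sqrt\pi\,\Gamma(\frac m2)},\quad \bar A=\frac{2a}{m(m+2)},\quad \sigma^2=\frac{a^2}{2m},\quad v=\frac{a^2(2-m)^2}{4m(m+2)} .\tag{3}$$

For small complex $\Lambda$ its free energy is given parametrically by

$$\Lambda=t(1+at)^{-m/2},\qquad F(\Lambda)=\tfrac14\ln(1+at)+\big(\bar A-\tfrac a4\big)t+\tfrac v2t^2 .\tag{4}$$

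The single-interval rate function is $\Psi_1=\Lambda F'-F$ at $A=F'(\Lambda)$, and the parameter $B$ of Ref. [5] equals $2(1+at)$. The corresponding density, rescaled to $[-\sqrt2,\sqrt2]$, is $(1+th)\rho_W$, where

$$h=a\Big(1-\frac{\rho_U}{\rho_W}\Big),\qquad \rho_U(x)=\frac{m}{2^{m/2}\pi}\int_{|x|}^{\sqrt2}\frac{s^{m-1}ds}{\sqrt{s^2-x^2}} .\tag{5}$$

For $m<1$ the function $h$ diverges like $-|x|^{m-1}$ at the origin. In this case we also need a truncated expansion of the entropy:

$$G_N(\Lambda)=\tfrac12\ln(1+at)-t\int h\rho_W\ln\rho_W\,dx-\sum_{2\le j\le\frac1{1-m}}\frac{(-t)^j}{j(j-1)}\int_{|x|>1/N}h^j\rho_W\,dx .\tag{6}$$

The integrals in the sum are $O(\ln N)$, and $g=G_N'(0)$ does not depend on $N$. Below, $\simeq$ means that the ratio tends to 1 as $N\to\infty$.

**Theorem 1 (critical window).** *Let $\beta>0$ and $0<m<1$. There is an entire function $\Phi$, depending on $\beta$ and $m$ and positive on the real axis, such that for $\Lambda=\tau N^{m-1}$*

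$$\mathcal Z_N(\Lambda)=e^{\beta N^2F(\Lambda)+\beta_*NG_N(\Lambda)}\,\big[\Phi(\tau)+o(1)\big],\tag{7}$$

*uniformly for $\tau$ in compact subsets of $\mathbb C$. Moreover, $\ln|\Phi(\tau)|\le C(1+|\tau|)^{2/(1-m)}$.*

Equation (29) below expresses $\Phi$ as an average over the $\mathrm{Sine}_\beta$ process. We put $\varphi_q=(\ln\Phi)^{(q)}(0)$.

**Theorem 2 (cumulants).** *Fix $\beta>0$ and $q\ge3$. Then*

$$(\beta N^2)^q\kappa_q=\beta N^2\,\frac{a^q\,\Gamma(\frac{qm}2)}{2\,\Gamma(\frac{qm}2-q+3)}+\begin{cases}O(N),&1\le m<2,\\[1mm] [\varphi_q+o(1)]\,N^{q(1-m)}+O(N\ln N),&0<m<1.\end{cases}\tag{8}$$

*The amplitude $\varphi_q$ is nonzero for all but finitely many $m\in(0,1-2/q]$.*

The first term in Eq. (8) is $\beta N^2F^{(q)}(0)$, the prediction of the rate function. It is thus correct for $q(1-m)<2$. For $q(1-m)>2$ and $\varphi_q\ne0$ one has instead $\kappa_q\simeq\beta^{-q}\varphi_qN^{-q(1+m)}$, which is larger by a power of $N$.

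**Theorem 3 (conditioned spectrum).** *Let $\beta>0$ and $0<m<1$. Suppose that $N^{1-m}(A_N-\bar A)\to\sigma^2\tau$ with $\tau\in\mathbb R$, and define $\Lambda$ by $F'(\Lambda)=A_N$. Let $S=\beta N^{1+m}(A-A_N)$, and let $I$ be an interval of positive length on which $e^{-\tau s}$ is integrable. Then*

$$\mathrm{Prob}(S\in I)\simeq\frac{\Phi(\tau)\int_Ie^{-\tau s}ds}{N^m\sqrt{2\pi\beta\sigma^2}}\exp\Big[-\beta N^2\Psi_1(A_N)+\beta_*NG_N(\Lambda)-\frac{\beta_*^2g^2}{2\beta\sigma^2}\Big].\tag{9}$$

*Conditioned on $S\in I$, the points $u_i=Nx_i$ converge in law to a point process that does not depend on $I$. For $\tau=0$ it is $\mathrm{Sine}_\beta$ with density $\varrho$. In general, the number of its points in $[-R,R]$ is*

$$2\varrho R-\frac{2\tau}\pi\tan\vartheta\;R^m+o(R^m)\quad\text{in probability as }R\to\infty,\tag{10}$$

*so the processes for different $\tau$ are mutually singular.*

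Since $A$ typically fluctuates on the scale $1/N$, the local statistics first respond at about $N^m$ standard deviations.

**Theorem 4 (unitary ensemble).** *Let $\beta=2$ and $0<m<1$. Then $\Phi(\tau)=\det(1-H^2)$, where $H$ acts on $L^2(0,\infty)$ with the kernel $k(y+y'+2\sqrt2)$, and*

$$k(y)=\frac1\pi\int_0^\infty e^{-ys}\ell(s)\,ds,\qquad \ell(s)=e^{\chi\tan\vartheta}\sin\chi,\qquad\chi=2\tau s^m\sin\vartheta .\tag{11}$$

*One has $0<\Phi(\tau)<1$ for real $\tau\neq0$. The function $\Phi$ has infinitely many complex zeros, so infinitely many $\varphi_q$ are nonzero. In particular,*

$$\varphi_3=-\frac{32\,\Gamma(m)\,\Gamma(1+2m)\sin^3\vartheta\,\tan\vartheta}{2^{9m/2}\,\pi^2\,(1+3m)}<0 .\tag{12}$$

The closest earlier results concern other singularities. Dworaczek Guera, Memin and Pain [6] treated the potentials $|x|^p$ with $p\ge2$ for all $\beta$, and obtained a central limit theorem and the free energy up to $o(N)$. For $\beta=2$ and the pure potential $|x|^p$ with $p<1$, Claeys, Krasovsky and Minakov [7] studied a non-universal kernel at the origin. For logarithmic singularities in the circular $\beta$-ensemble, the analogue of Eq. (7) is the Fisher–Hartwig formula proved in Ref. [8].

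Our method combines Shcherbina's change of variables [9] with the local law of Bourgade, Mody and Pain [10]. The additional ingredient is to perform the change of variables only on scales larger than $L/N$, with a large fixed $L$. The resulting error terms are summable over scales and analytic in the coupling. We derive the exact identity behind this in Sec. II, prove Theorems 1–4 in Secs. III–VI, and discuss the results in Sec. VII. Unless stated otherwise, the constants $C,c,c_0$ do not depend on $N$ or $L$.

## II. Generating function at finite $N$

### A. Separation of scales

Let $\omega$ be the arcsine distribution on $[-\sqrt2,\sqrt2]$. For a smooth even function $f$ put

$$a[f]=\int xf'\,d\omega,\qquad\tilde f=f-\tfrac12a[f]x^2,\qquad h[f](x)=a[f]-\int\frac{f'(x)-f'(y)}{x-y}\,d\omega(y).$$

By the classical solution of Carleman's equation, $h[f]\rho_W$ has zero mass and

$$\int\ln|x-y|\,h[f](y)\rho_W(y)\,dy=-\tilde f(x)+\text{const},\qquad|x|\le\sqrt2 .\tag{13}$$

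Subtracting the parabola keeps the support fixed, as in Ref. [6]. For an interval $J\subset(0,\infty)$ define

$$f_J(x)=c_m\int_J\frac{x^2}{x^2+\eta^2}\,\eta^{m-1}d\eta,\qquad c_m=\frac2\pi\sin\vartheta,$$

so that $f_{(0,\infty)}=|x|^m$. Let $\theta(\eta)=\eta/\sqrt{2+\eta^2}$. The formula $\int(z-y)^{-1}d\omega(y)=(z^2-2)^{-1/2}$ gives

$$a_J=c_m\int_J\eta^m\theta'\,d\eta,\qquad h_J(z)=c_m\int_J\eta^m\,\partial_\eta\Big[\theta\Big(1+\frac1{z^2+\eta^2}\Big)\Big]d\eta\tag{14}$$

for $a[f_J]$ and $h[f_J]$. Whenever $|z\pm i\eta|\ge c(|z|+\eta)$, the last integrand is bounded by

$$C\eta^m\big[(1+\eta)^{-3}+(1+\eta)^{-1}(|z|+\eta)^{-2}\big].\tag{15}$$

By Fubini's theorem, Eq. (13) therefore holds for every $f_J$. We put $v_J=\int\tilde f_Jh_J\rho_W\,dx$, which by Eq. (13) comes from a symmetric bilinear form.

For $J=(0,\infty)$ we recover the quantities of Sec. I. First, $a_J=m\int|x|^md\omega=a$. Second, the Ullman density $\rho_U$ satisfies $\int\ln|x-y|\rho_U(y)dy=|x|^m/a+\text{const}$ on its support [11, Sec. IV.5], so $h_J=h$ by uniqueness. Third, $\int|x|^j\rho_Udx=\frac m{m+j}\int|x|^jd\omega$ gives $v_J=v$.

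Let $\nu=\sum_i\delta_{x_i}-N\rho_W$. Rescaling the eigenvalues by $\sqrt{1+at}$, we obtain

$$\mathcal Z_N(\Lambda)=(1+at)^{\frac\beta4N^2+\frac12\beta_*N}\,e^{\beta N^2t(\bar A-a/4)}\,Y_N(t),\qquad Y_N(t)=\big\langle e^{\beta Nt\,\nu(\tilde f)}\big\rangle,\tag{16}$$

with $f=|x|^m$. This identity extends analytically to $|at|<1$.

Now take $\epsilon=L/N$ with $1\le L\le N$. The subscripts $<$ and $>$ will refer to $J=(0,\epsilon)$ and $J=(\epsilon,\infty)$. Then $a_<\le C\epsilon^{1+m}$ and, up to an additive constant that we drop,

$$f_<(x)=\epsilon^mr(x/\epsilon),\qquad r(u)=-c_m\int_0^1\frac{\eta^{m+1}d\eta}{u^2+\eta^2}.$$

In the double sector $\mathcal S=\{|\mathrm{Im}\,u|\le\frac12|\mathrm{Re}\,u|\}$ the function $r$ is continuous, analytic away from $0$, and bounded by $C/(1+|u|^2)$.

For $m<1$ let $\gamma=1-m$. For $m\ge1$ let $\gamma$ be any number in $(0,2-m)$. Define

$$\Omega_j=\big\{|\mathrm{Im}\,z|<2^{-j}(|\mathrm{Re}\,z|+\epsilon)\big\},\qquad w(z)=\epsilon^\gamma\big[1+(|z|+\epsilon)^{-\gamma}\big]\le2,\qquad\delta=|t|\epsilon^{-\gamma}.$$

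By (15), $h_>$ is analytic in $\Omega_1$ and $|th_>(z)|\le C\delta w(z)$ there. We assume throughout that $\delta<c_0$, with $c_0$ sufficiently small.

### B. Change of variables

We construct a map that carries $\rho_W$ to $(1+th_>)\rho_W$. Let

$$\psi(z)=\frac1{\sqrt{2-z^2}}\int_0^zh_>(\zeta)\sqrt{2-\zeta^2}\,d\zeta .$$

The integral vanishes at $z=\sqrt2$, because $h_>\rho_W$ is even and has zero mass. Hence, for $\mathrm{Re}\,z\ge1/2$ and $z_s=\sqrt2+s(z-\sqrt2)$,

$$\psi(z)=(z-\sqrt2)\int_0^1h_>(z_s)\Big[\frac{s\,(z_s+\sqrt2)}{z+\sqrt2}\Big]^{1/2}ds .$$

These two formulas show that $\psi$ is odd and analytic in $\Omega_1$, vanishes at $\pm\sqrt2$, and obeys $|t\psi(z)|\le C\delta w(z)|z|$.

For complex $t$ define $T(z)$ by

$$\partial_tT=-\frac{\psi(T)}{1+th_>(T)},\qquad T|_{t=0}=z .\tag{17}$$

If $z\in\Omega_2$, a disc of radius $c|z|$ around $z$ lies in $\Omega_1$, and the solution cannot leave this disc while $\delta<c_0$. So $T$ is analytic in $t$ and in $z\in\Omega_2$, and

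$$|T(z)-z|\le C\delta w(z)|z| .\tag{18}$$

In particular, $T(\mathbb R)\subset\mathcal S$. For $z,z'\in\overline{\Omega_3}$ we also have

$$K(z,z'):=\ln\frac{T(z)-T(z')}{z-z'},\qquad|K(z,z')|\le C\delta\sqrt{w(z)w(z')} .\tag{19}$$

To see this, let $|z'|\le|z|$, so that $w(z)\le w(z')$. If $|z-z'|\ge c(|z|+\epsilon)$, use (18) and the fact that $|z|w(z)$ increases with $|z|$. Otherwise apply Cauchy's estimate to $T(\zeta)-\zeta$ in a disc of radius $2c(|z|+\epsilon)$ around $z$.

For real $t$ the map $T$ is an increasing analytic bijection of $\mathbb R$ that fixes $\pm\sqrt2$. By Eq. (17), $\int_0^{T(x)}(1+th_>)\rho_W$ does not depend on $t$. Thus $T$ carries $\rho_W$ to $(1+th_>)\rho_W$. With $V=x^2/2-t\tilde f_>$, Eq. (13) then shows that

$$U=V(T(x))-\frac{x^2}2-\int K(x,y)\rho_W(y)\,dy$$

is constant on $[-\sqrt2,\sqrt2]$. Being real analytic, it is constant on the whole line. Integrating against $\rho_W$, we see that $U+\frac12\iint K\rho_W\rho_W$ is the Coulomb energy of $(1+th_>)\rho_W$ in the potential $V$, minus that of $\rho_W$ in the potential $x^2/2$. By Eq. (13) this difference is $-t\int\tilde f_>\rho_W-t^2v_>/2$.

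We now substitute $x_i\to T(x_i)$ in $Y_N$. The Vandermonde factor and the Jacobian produce the exponent $\frac\beta2\sum_{i,j}K(x_i,x_j)+\beta_*\sum_i\ln T'(x_i)$. Write $\sum_i\delta_{x_i}=N\rho_W+\nu$ in it. The term of order $N$ that is linear in $\nu$ cancels against the change of the potential, because $U$ is constant. This leaves the exact identity

$$Y_N(t)=\exp\Big[\frac\beta2N^2t^2v_>+\beta_*N\Sigma(t)\Big]\big\langle e^{\mathcal H_N}\big\rangle,\tag{20}$$

where

$$\mathcal H_N=\frac\beta2\iint K\,d\nu\,d\nu+\beta_*\nu(\ln T')+\beta Nt\Big[\sum_i\tilde f_<(T(x_i))-N\!\int\tilde f_<\rho_W\,dx\Big].\tag{21}$$

Here $\Sigma=\int\rho_W\ln T'\,dx$ is the entropy difference between the two densities:

$$\Sigma(t)=-t\int h_>\rho_W\ln\rho_W\,dx-\sum_{j\ge2}\frac{(-t)^j}{j(j-1)}\int h_>^j\rho_W\,dx .\tag{22}$$

### C. Bound on the remainder

Let $X(z)=\int(z-x)^{-1}d\nu(x)$, and let $\|\cdot\|_j$ be the $L^j$ norm in the ensemble (1). We use the following form of the local law of Ref. [10]. The Appendix contains a short proof.

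**Lemma.** *For $z\ne0$ with $|\mathrm{Im}\,z|\ge|\mathrm{Re}\,z|/8$, and for all $N,j\ge1$,*

$$\|X(z)\|_j\le\frac{C\sqrt j}{|z|(1+|z|)} .\tag{23}$$

The positively oriented contour $\mathcal C=\partial\Omega_3$ lies in this cone. Since $X=O(z^{-2})$ at infinity,

$$\iint K\,d\nu\,d\nu=\int_{\mathcal C}\int_{\mathcal C}K(z,z')X(z)X(z')\frac{dz\,dz'}{(2\pi i)^2},\qquad\nu(\ln T')=\int_{\mathcal C}K(z,z)X(z)\frac{dz}{2\pi i}.\tag{24}$$

Put $W=\epsilon|X(i\epsilon)|+\int_{\mathcal C}\sqrt w\,|X|\,|dz|$. The sum over scales converges:

$$\int_{\mathcal C}\frac{\sqrt{w(z)}\,|dz|}{|z|(1+|z|)}\le C,$$

and the part $|z|>R\epsilon$ of this integral is at most $C[R^{-\gamma/2}+\epsilon^{\gamma/2}\ln(2/\epsilon)]$. Minkowski's inequality gives $\|W\|_j\le C\sqrt j$, so $\langle e^{cW^2}\rangle\le2$.

For the last term of Eq. (21) we use $N|t|\epsilon^m\le L\delta$ and

$$\sum_i|r(T(x_i)/\epsilon)|\le C\sum_i\frac{\epsilon^2}{x_i^2+\epsilon^2}\le C(L+W).\tag{25}$$

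Altogether, $|\mathcal H_N|\le C\delta\,[W^2+L^2(1+N^{-1}\sum_ix_i^2)]$. The gamma-distributed sum satisfies $\langle e^{s\sum x_i^2}\rangle=(1-2s/\beta N)^{-N/2-\beta N(N-1)/4}$. For small $c_0$, Hölder's inequality therefore yields

$$\big\langle e^{2|\mathcal H_N|}\big\rangle\le e^{CL^2}.\tag{26}$$

The majorant of $|\mathcal H_N|$ is uniform in $t$. Hence both sides of Eq. (20) are analytic, and the identity holds for all complex $t$ with $|t|<c_0\epsilon^\gamma$.

## III. Critical window

Let $0<m<1$. We may set $t=\tau N^{m-1}$, since $\Lambda/t\to1$ locally uniformly in $\tau$. Fix $L$ and take $|\tau|<c_0L^{1-m}$, which is the condition $\delta<c_0$. Hats will denote limits in the variable $u=Nx$.

### A. Limit of the remainder

By (14) and (15), $N^{m-1}h_{J/N}(u/N)$ converges to

$$\hat h_J(u)=\frac{c_m}{\sqrt2}\int_J\frac{u^2-\eta^2}{(u^2+\eta^2)^2}\,\eta^md\eta .$$

We write $\hat h_<$, $\hat h_>$ and $\hat h$ for $J=(0,L)$, $(L,\infty)$ and $(0,\infty)$. Explicitly, $\hat h=-(m/\sqrt2)\tan\vartheta\,|u|^{m-1}$.

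The rescaled flows (17) converge locally uniformly in $N\Omega_2$, a domain that does not depend on $N$. The limit $\hat T(u)=\lim NT(u/N)$ solves

$$\hat T(u)+\tau\int_0^{\hat T(u)}\hat h_>(s)\,ds=u .\tag{27}$$

Accordingly $K(u/N,u'/N)\to\hat K(u,u')$, the kernel (19) of $\hat T$.

Valkó and Virág [12] proved that $\{u_i\}$ converges in law, in the vague topology, to the stationary process $\mathrm{Sine}_\beta$. In our units its density is $\varrho$, and we denote its expectation by $\mathbb E$. The Lemma gives $\langle\sum_{|u_i|>R}u_i^{-2}\rangle\le C/R$ for $R\ge1$. So the convergence extends, jointly, to sums of continuous functions that are $O(u^{-2})$.

For $\mathrm{Im}\,\zeta>0$,

$$\frac{X(\zeta/N)}N-\frac{X(iR/N)}N=\sum_i\Big(\frac1{\zeta-u_i}-\frac1{iR-u_i}\Big)+o(1),$$

and the second term on the left has $L^2$ norm at most $C/R$. Consequently $N^{-1}X(\zeta/N)$ converges in law, locally uniformly in $\zeta$ and jointly with the points, to $\hat X(\zeta)$, the $L^2$ limit as $R\to\infty$ of the same sum over $\mathrm{Sine}_\beta$. We put $\hat X(\bar\zeta)=\overline{\hat X(\zeta)}$. By Fatou's lemma, $\|\hat X(\zeta)\|_j\le C\sqrt j/|\zeta|$ in the cone.

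The parts $|z|>R\epsilon$ of the integrals (24) are negligible in probability as $N\to\infty$ and then $R\to\infty$, by Sec. II C. The parabola in $\tilde f_<$ also drops out. Indeed, $Nta_<=O(1/N)$, while $N^{-1}\sum_iT(x_i)^2\to1/2$ in probability by (18). Thus $\mathcal H_N$ converges in law to

$$\begin{aligned}\hat{\mathcal H}={}&\frac\beta2\int_{\hat{\mathcal C}}\int_{\hat{\mathcal C}}\hat K(\zeta,\zeta')\hat X(\zeta)\hat X(\zeta')\frac{d\zeta\,d\zeta'}{(2\pi i)^2}+\beta_*\int_{\hat{\mathcal C}}\hat K(\zeta,\zeta)\hat X(\zeta)\frac{d\zeta}{2\pi i}\\&+\beta\tau L^m\Big[\sum_ir\big(\hat T(u_i)/L\big)-\varrho L\int r\,du\Big],\end{aligned}\tag{28}$$

where $\hat{\mathcal C}=N\mathcal C$. The bound (26) gives $\langle e^{\mathcal H_N}\rangle\to\mathbb Ee^{\hat{\mathcal H}}$. By Vitali's theorem the convergence is locally uniform in $\tau$.

### B. Limit of the prefactor

By Eqs. (16) and (20), the left side of Eq. (7), divided by the exponential factor, equals $e^{d_N}\langle e^{\mathcal H_N}\rangle$, where

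$$d_N=-\frac\beta2N^2t^2(v-v_>)+\beta_*N\big[\Sigma+\tfrac12\ln(1+at)-G_N\big].$$

Bilinearity gives $v-v_>=\int\tilde f_<(h+h_>)\rho_W\,dx$. For $x=u/N$ and $|u|\le\sqrt2N$, the bound (15) gives

$$N^{m-1}|h_>|\le C(|u|+L)^{m-1},\qquad N^{m-1}|h_<|\le C\min\big(|u|^{m-1},L^{1+m}u^{-2}\big).$$

Dominated convergence therefore applies to every term of $d_N$. The term linear in $\tau$ disappears, because $\int\hat h_<du=0$. We obtain $d_N\to d$ locally uniformly, with

$$d=-\frac\beta2\varrho\,\tau^2L^m\!\int r(u/L)(\hat h+\hat h_>)\,du-\beta_*\varrho\sum_{j\ge2}\frac{(-\tau)^j}{j(j-1)}\int\big(\hat h_>^j-e_j\hat h^j\big)du .$$

Here $e_j$ is the indicator of $|u|>1$ if $j\le1/(1-m)$, and $e_j=0$ otherwise. This proves Eq. (7) for $|\tau|<c_0L^{1-m}$, with

$$\Phi(\tau)=e^{d}\;\mathbb E\,e^{\hat{\mathcal H}} .\tag{29}$$

The left side of Eq. (7) does not involve $L$, and $L$ is arbitrary. So the functions (29) agree and define an entire function. It is positive for real $\tau$, where $d$ and $\hat{\mathcal H}$ are real.

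Finally, the first term of $d$ is $O(|\tau|^2L^{2m})$. In the sum, the terms with $j\le1/(1-m)$ are $O(L^{1+m})$, and the others are at most $CL(Cc_0)^j$. Hence $|d|\le CL^2$, and $|\Phi|\le e^{CL^2}$ by (26). Choosing $L$ of order $(1+|\tau|)^{1/(1-m)}$ completes the proof of Theorem 1.

*Remark.* Replace $|x|^m$ by $f_J$ with $J=(0,M_N/N)$ and $M_N\to\infty$, and replace $(\epsilon,\infty)$ by $(\epsilon,M_N/N)$. All our bounds came from integrating absolute values over $\eta$, so they persist, and the pointwise limits do not change. For $\beta=2$ we get

$$\big\langle e^{2Nt\,\nu(\tilde f_J)}\big\rangle\,e^{-N^2t^2v_J}\to\Phi(\tau).\tag{30}$$

## IV. Cumulants

Differentiating Eq. (4) gives $F''=\sigma^2(1+at)^m$. Lagrange inversion of $t=\Lambda(1+at)^{m/2}$ then yields

$$F^{(q)}(0)=\frac{a^q\,\Gamma(qm/2)}{2\,\Gamma(qm/2-q+3)},$$

which accounts for the first term in Eq. (8).

### A. $1\le m<2$

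Take $L=1$ and $\gamma<1/q$. By (26), $\langle e^{\mathcal H_N}\rangle$ is bounded for $|t|<c_0N^{-\gamma}$, and it equals 1 at $t=0$. By Schwarz's lemma its logarithm is analytic and bounded for $|t|<cN^{-\gamma}$. Its first $q$ derivatives at zero are therefore $O(N^{q\gamma})=O(N)$.

The first $q$ Taylor coefficients of $\Sigma$ are bounded, because $|h_>|\le C(1+|x|^{-\gamma})$. Also $v-v_>=O(\epsilon^m)=O(1/N)$. Equations (16) and (20) now give Eq. (8).

### B. $0<m<1$

Here Eq. (8) follows by taking the logarithm of Eq. (7) near $\tau=0$ and applying Cauchy's formula. It remains to show that $\varphi_q$ has finitely many zeros. We continue it analytically in $m$ and show that it blows up at $m=-1/q$.

Take $L=1$. For $0<m<1-1/q$, Eq. (29) gives

$$\varphi_q=\partial_\tau^q\ln\mathbb Ee^{\hat{\mathcal H}}\big|_{\tau=0}-(-1)^q(q-2)!\,\beta_*\varrho\int\hat h_>^q\,du .\tag{31}$$

Write $\hat{\mathcal H}=\sum_{j\ge1}\hat{\mathcal H}_j\tau^j$. The first term of Eq. (31) is a polynomial in the moments $\mathbb E[\hat{\mathcal H}_{j_1}\cdots\hat{\mathcal H}_{j_l}]$ with $j_1+\dots+j_l\le q$. The only moment with $l=q$ is $\mathbb E\hat{\mathcal H}_1^q$, and it enters with coefficient 1.

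The definitions of $\hat h_>$ and $r$ make sense for complex $m$ with $|\mathrm{Re}\,m|<1$. Locally uniformly in $m$,

$$|\hat h_>(u)|\le C(1+|u|)^{\mathrm{Re}\,m-1}\ \text{ in }N\Omega_1,\qquad|r(u)|\le C\,\frac{1+|u|^{-b}}{1+|u|^2}\ \text{ in }\mathcal S,$$

for any $b\in(0,1)$ with $b>-\mathrm{Re}\,m$. The construction of $\hat T$ and $\hat K$ for small $\tau$ uses only a power-law decay of $\hat h_>$. Hence each $\hat{\mathcal H}_j$ is analytic in $m$, and Cauchy's estimate in $\tau$ gives

$$|\hat{\mathcal H}_j|\le C_j\big(\mathcal W+n\,u_*^{-b}\big).$$

Here $\mathcal W$ is a random variable that does not depend on $m$, $n$ is the number of points in $[-1,1]$, and $u_*=\min_i|u_i|$. Both $\mathcal W$ and $n$ have all moments, by the Lemma. Stationarity gives $\mathrm{Prob}(u_*<s)\le2\varrho s$. Thus the majorant lies in $L^p$ whenever $pb<1$. Choosing $b<1/q$, we conclude that Eq. (31) is analytic in the strip $-1/q<\mathrm{Re}\,m<1-1/q$.

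Now let $m\downarrow-1/q$, and choose $1/q<b<1/(q-1)$. The integral in Eq. (31) and all moments with $l<q$ stay bounded. For $m<0$,

$$r(u)=|u|^m+c_m\int_1^\infty\frac{\eta^{m+1}d\eta}{u^2+\eta^2}.$$

So $\hat{\mathcal H}_1$ equals $\beta\sum_{|u_i|\le1}|u_i|^m$ plus a term that stays bounded in every $L^p$. By Hölder's inequality the cross terms in $\mathbb E\hat{\mathcal H}_1^q$ stay bounded, whereas

$$\mathbb E\Big(\sum_{|u_i|\le1}|u_i|^m\Big)^q\ge\mathbb E\sum_{|u_i|\le1}|u_i|^{qm}=\frac{2\varrho}{1+qm}\to\infty .$$

Therefore $\varphi_q$ is not identically zero. It has finitely many zeros in the compact subset $[0,1-2/q]$ of the strip, and Theorem 2 is proved.

## V. Probability distribution and conditioned spectrum

Here $0<m<1$. We follow the standard route from mod-Gaussian convergence to a local limit theorem [13], with an extra observable inserted.

Let $p$ be an entire function that is nonnegative on $\mathbb R$ and $O(|u|^{-2})$ in $\mathcal S$, and put $\Xi=\exp[-\sum_ip(u_i)]$. Insert $\Xi$ into the average (2). In Eq. (20) this adds to $\mathcal H_N$ the term $-\sum_ip\big(N\sqrt{1+at}\,T(x_i)\big)$. By (25) this term has all exponential moments, uniformly in $N$. So the proof of Eq. (7) goes through, with $\Phi$ replaced by

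$$\Phi_p(\tau)=e^d\,\mathbb E\exp\Big[\hat{\mathcal H}-\sum_ip(\hat T(u_i))\Big].$$

Write $\Lambda=\tau_NN^{m-1}$. Since $F''(0)=\sigma^2$, we have $\tau_N\to\tau$. Let $Q$ be a real integrable function, $Q(s)=\int\check Q(\xi)e^{i\xi s}d\xi$, with $\check Q$ compactly supported. Apply the modified Eq. (7) at $\tau_N+i\xi$ and expand the exponent around $\xi=0$:

$$\big\langle\Xi\,e^{\tau_NS}Q(S)\big\rangle=\mathcal N\int\check Q(\xi)\,e^{i\xi N^m[\beta_*g+o(1)]-\frac12\xi^2N^{2m}[\beta\sigma^2+o(1)]}\,\big[\Phi_p(\tau+i\xi)+o(1)\big]d\xi .$$

Here $\mathcal N=\exp[-\beta N^2\Psi_1(A_N)+\beta_*NG_N(\Lambda)]$. The errors are uniform on the support of $\check Q$, and the first one is real. Rescaling $\xi$ by $N^m$ and using dominated convergence, we get

$$\frac{N^m}{\mathcal N}\big\langle\Xi\,e^{\tau_NS}Q(S)\big\rangle\to\frac{\Phi_p(\tau)}{\sqrt{2\pi\beta\sigma^2}}\,e^{-\beta_*^2g^2/(2\beta\sigma^2)}\int Q\,ds .\tag{32}$$

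For large $N$, the function $e^{-\tau_Ns}\mathbf 1_I(s)$ can be enclosed between two fixed functions $Q$ of this type whose integrals are arbitrarily close. To see this, first enclose it between continuous functions that are $o(s^{-2})$. Convolve these with a narrow Schwartz kernel of compact spectrum, which makes an error of at most $\varepsilon/(1+s^2)$. Then add or subtract $C\varepsilon\,[s^{-2}\sin^2s+(s-\frac\pi2)^{-2}\cos^2s]$.

Since $\Xi e^{\tau_NS}>0$, Eq. (32) extends to $Q=e^{-\tau_Ns}\mathbf 1_I$. The choice $p=0$ gives Eq. (9). For general $p$,

$$\langle\Xi\mid S\in I\rangle\to\frac{\Phi_p(\tau)}{\Phi(\tau)} .$$

The right side is the Laplace functional of the following process: *reweight $\mathrm{Sine}_\beta$ by $e^{\hat{\mathcal H}}/\mathbb Ee^{\hat{\mathcal H}}$, and then move every point by $\hat T$.*

The admissible $p$ include the positive multiples of $e^{-u^2}$ and the Gaussian smoothings of nonnegative continuous functions of compact support. Any function of the latter kind differs from a sufficiently narrow smoothing of it by at most $\varepsilon e^{-u^2}$. Hence its linear statistic converges in law as well, which proves convergence of the point process. For $\tau=0$ we have $\hat{\mathcal H}=0$ and $\hat T(u)=u$.

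By Eq. (27), the preimage of $[-R,R]$ under $\hat T$ is $[-R',R']$, where

$$R'=R-\frac{\tau\tan\vartheta}{\sqrt2}R^m+O(1).$$

The number of $\mathrm{Sine}_\beta$ points in this interval is $2\varrho R'+O(\sqrt{\ln R})$ in probability, by the central limit theorem of Ref. [14]. An absolutely continuous reweighting preserves this estimate, and Eq. (10) follows. Along a subsequence of $R$ the count determines $\tau$ almost surely, which gives mutual singularity. Theorem 3 is proved.

## VI. $\beta=2$: a Fredholm determinant

For $\beta=2$ the limiting process is determinantal with the sine kernel. The average $\mathbb Ee^{\sum b(u_i)}$ is then the Wiener–Hopf determinant with symbol $e^b$ on an interval of length $\alpha=2\sqrt2$.

We use the continuous Borodin–Okounkov identity of Basor and Chen [15] in the following form. Let $b$ be real and even on $\mathbb R$, and analytic and $O(u^{-2})$ in a strip around it. Write $b=b_++b_-$, with $b_\pm$ analytic and decaying in the upper and lower half-planes, and let $\check b(\xi)=\frac1{2\pi}\int b\,e^{-i\xi u}du$. Then

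$$\mathbb Ee^{\sum b(u_i)}=\exp\Big[\varrho\int b\,du+\int_0^\infty\xi\,\check b(\xi)^2d\xi\Big]\det(1-H_b^2),\tag{33}$$

where $H_b$ has the kernel $k_b(y+y'+\alpha)$ and $k_b(y)=\frac1{2\pi}\int(e^{b_--b_+}-1)e^{-iyu}du$.

For real $\tau$ and $J=(\eta_0,M)$ we take

$$b=-2\tau c_m\int_J\frac{\eta^{m+1}d\eta}{u^2+\eta^2},\qquad b_--b_+=2i\tau c_m\int_J\frac{u\,\eta^md\eta}{u^2+\eta^2}.$$

In the integral for $k_b$, rotate the two half-lines to the rays $\arg u=-\pi/4$ and $-3\pi/4$. There $|b_--b_+|\le C|\tau||u|^m$ uniformly in $J$, so $|k_b(y)|\le C_\tau y^{-1-m}$ for $y\ge\alpha$. By dominated convergence, $H_b$ converges in the Hilbert–Schmidt norm as $\eta_0\to0$ and as $M\to\infty$. Together with (25), this extends Eq. (33) to $\eta_0=0$.

Now consider the left side of Eq. (30) with $J=(0,M/N)$ and $M$ fixed. As in Sec. III, the average tends to $\mathbb E\exp[\sum b(u_i)-\varrho\int b\,du]$. Since the Fourier transform of $\eta/(u^2+\eta^2)$ is $\frac12e^{-\eta|\xi|}$, Parseval's identity gives

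$$N^2t^2v_J\to\frac{\tau\varrho}2\int b\,\hat h_{(0,M)}\,du=\int_0^\infty\xi\,\check b(\xi)^2d\xi .$$

So the limit is $\det(1-H_b^2)$. Equation (30) holds however slowly $M_N$ grows, and therefore $\Phi=\lim_{M\to\infty}\det(1-H_b^2)$.

In this limit $b_--b_+\to2i\tau\tan\vartheta\,\mathrm{sgn}(u)|u|^m$. Rotating both rays further, onto the negative imaginary axis, we arrive at Eq. (11). Both $\Phi$ and $\det(1-H^2)$ are entire, so they agree for all $\tau$.

For real $\tau$ the operator $H$ is symmetric and depends continuously on $\tau$. Since $\Phi>0$, none of its eigenvalues can reach $\pm1$, so $\|H\|<1$. For $\tau\ne0$ we have $H\ne0$, and hence $\Phi<1$.

Next let $\tau<0$. We have $H=\pi^{-1}\mathcal L\,\ell e^{-\alpha s}\mathcal L$, where $\mathcal L$ is the Laplace transform, whose norm on $L^2(0,\infty)$ is $\sqrt\pi$. Therefore

$$\|H\|\le\sup_{\chi\le0}e^{\chi\tan\vartheta}|\sin\chi|<1,\qquad\mathrm{Tr}H^2\le\frac1{4\pi^2}\Big(\int_0^\infty|\ell(s)|\frac{ds}s\Big)^2<\infty .$$

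Neither bound depends on $\tau$, so $\ln\Phi$ is bounded on the negative axis. By Theorem 1, $\Phi$ has finite order. If it had finitely many zeros, Hadamard's theorem would make it a real polynomial times the exponential of a real polynomial. Boundedness of $\ln\Phi$ would then force $\Phi$ to be constant, which it is not. So $\Phi$ has infinitely many zeros, and $\ln\Phi$ is not a polynomial.

Finally, $\ln\Phi=-\int_\alpha^\infty(y-\alpha)k(y)^2dy+O(\tau^4)$, and

$$k(y)=\frac{2\sin\vartheta\,\Gamma(1+m)}{\pi y^{1+m}}\,\tau+\frac{4\sin^2\vartheta\tan\vartheta\,\Gamma(1+2m)}{\pi y^{1+2m}}\,\tau^2+O(\tau^3).$$

Integrating the cross term gives Eq. (12) and completes the proof of Theorem 4.

For the third cumulant of the unitary ensemble, Eq. (8) reads

$$8N^6\kappa_3=a^3N^2+[\varphi_3+o(1)]\,N^{3-3m}+O(N\ln N).$$

The rate function predicts positive skewness for every $m$. For $m<1/3$ the true skewness is negative at large $N$. At $m=1/3$ the two terms have the same order, with $a^3\approx0.029$ and $\varphi_3=-2\sqrt2/(9\pi)\approx-0.100$, so it is negative there too.

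As a check, let $m\to0$. Then $|u|^m\approx1+m\ln|u|$, and the third cumulant of $\sum_i|u_i|^m$ is $\varphi_3/8\sim-\pi^2m^3/4$. This matches the limiting third cumulant $-\pi^2/4$ of the logarithm of a unitary characteristic polynomial [16].

## VII. Summary and discussion

For $1\le m<2$ the rate function gives all cumulants of $A$, which justifies the assumption of Ref. [4] for the Gaussian log-gas in this range. For $0<m<1$ it is guaranteed to give only those of order $q<2/(1-m)$. Apart from the exceptional values allowed by Theorem 2, the higher cumulants are set by the eigenvalues at distances of order $1/N$ from the origin.

The same eigenvalues determine the factor $\Phi$ in the probability of a deviation of order $N^{m-1}$, and their own law changes on exactly this scale. For $\beta=2$, Hurwitz's theorem adds a Lee–Yang picture of the ground-state transition. Each zero $\tau_j$ of $\Phi$ produces a zero of $\mathcal Z_N$ at $\Lambda\simeq\tau_jN^{m-1}$.

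The determinant in Theorem 4 has the structure of the Tracy–Widom distribution, with the cubic phase of the Airy function replaced by a multiple of $\mathrm{sgn}(u)|u|^m$. Higher odd powers appear for fermions in anharmonic traps [17].

Our threshold $2/(1-m)$ differs from the order $1+1/(1-m)$ that Ref. [5] proposed, on non-rigorous grounds, for the splitting transition. Our theorems concern the finite-$N$ window and make no statement about the rate function at a fixed $A$ in the gapped phase.

Two questions remain open here. We have not determined the window at $m=1$, where the logarithmic singularity of $h$ suggests the scale $\Lambda\sim1/\ln N$. For $\beta\neq2$ we have no closed form for $\Phi$, and we have not located the exceptional values of $m$.

## Appendix. Proof of the Lemma

The argument is that of Ref. [10], specialized to the Gaussian potential and to a cone. By symmetry, let $\eta=\mathrm{Im}\,z>0$. Put

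$$s=\frac1N\sum_i\frac1{z-x_i},\qquad s_\pm=z\pm\sqrt{z^2-2},\qquad\Pi=s^2-2zs+2=(s-s_-)(s-s_+).$$

Then $|X|=N\Delta$, where $\Delta=|s-s_-|$.

In the cone, $\mathrm{Im}\,s_+\ge c(1+|z|)$, while $\mathrm{Im}\,s<0$. Also $|s-s_+|\ge\Delta-C(1+|z|)$. Hence

$$|\Pi|\ge c\,\Delta\,(1+|z|+\Delta).\tag{A1}$$

Since $|s|\le\Delta+C/(1+|z|)$ and $|s-z|\le\Delta+C(1+|z|)$, it follows that both $|s|^2$ and $|s||s-z|$ are at most $C(1+|\Pi|)$.

For a smooth bounded observable $\mathcal O$ with bounded derivatives, integration by parts gives the loop equation

$$\frac\beta2N^2\langle\mathcal O\,\Pi\rangle=-\Big\langle\beta_*\mathcal O\sum_i\frac1{(z-x_i)^2}+\sum_i\frac{\partial_i\mathcal O}{z-x_i}\Big\rangle .$$

Take $\mathcal O=\Pi^{j-1}\bar\Pi^j$ with an integer $j\ge1$, and use

$$|\partial_i\Pi|=\frac{2|s-z|}{N|z-x_i|^2},\qquad\sum_i\frac1{|z-x_i|^2}\le\frac{N|s|}\eta .$$

With $\mu=\sqrt j/(N\eta)$ we obtain

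$$\langle|\Pi|^{2j}\rangle\le C\Big\langle|\Pi|^{2j-2}\big[\mu|\Pi|(1+|\Pi|)^{1/2}+\mu^2(1+|\Pi|)\big]\Big\rangle .$$

The inequalities of Young and Hölder give $\|\Pi\|_{2j}^2\le C\mu^2(1+\|\Pi\|_{2j})$, so $\|\Pi\|_{2j}\le C(\mu+\mu^2)$.

We claim that $\|\Delta\|_{2j}\le C\mu/(1+|z|)$. If $\mu\le1$, this follows from $\Delta\le C|\Pi|/(1+|z|)$, by (A1). If $\mu>1$ and $|z|\le1$, it follows from $\Delta\le C|\Pi|^{1/2}$. If $\mu>1$ and $|z|>1$, it follows from the trivial bound $\Delta\le2/\eta$. Since $\eta\ge c|z|$ in the cone, this proves (23).
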